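# Distributed Constraint-coupled Resource Allocation over Finite-Rate Networks: A Doubly Exponential Law for Accuracy and Recovery Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate a distributed resource allocation algorithm can be if it must restore a coupled linear constraint within $T$ rounds of a disturbance. Wu, Zhu, Chen and Guan obtained an error bound exponential in $T$ for one algorithm. We determine the trade-off over all algorithms for synchronous networks with scheduled one-bit channels and private randomness. The coupling is indecomposable, the costs are smooth and restricted strongly convex, the optimum is bounded, and a disturbance may overwrite every memory but not the clock. If recovery on $N$ nodes may fail with a fixed probability $0<\delta<1/(32\,N!)$, the least steady-state error is $\exp(-2^{\tau T+o(T)})$, where $\tau$ is the network-coding multicast capacity. An anytime-feasible algorithm attains this law, for inequality and for equality constraints. Deterministic algorithms attain only $2^{-\Theta(T)}$.

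*Key words:* Distributed optimization; real-time system; lower bound; data rate; self-stabilization.

## 1 Introduction

In a distributed resource allocation problem (DRAP), agents minimize a sum of private costs under a shared budget. In real-time applications the iterates are applied while the computation continues. They should therefore be feasible at all times, and feasibility lost through a disturbance should return before a deadline.

The DanyRA algorithm of Wu, Zhu, Chen and Guan [1] meets both requirements by keeping a constraint buffer. Its squared error bound for a deadline $T$ is proportional to $(1-\gamma)^T$, where $\gamma$ is a gain, and [1, Section 4.2] presents this as a fundamental trade-off. We ask how much of the trade-off holds for every algorithm. With exact real messages it disappears (Remark 1). With finitely many bits per round it is unavoidable, but its optimal form is doubly exponential.

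### 1.1 Related works

The methods of [2,3] preserve feasibility from a feasible start, and those of [1,4,5] also handle infeasible states. All of them exchange real numbers. Quantized methods for coupled constraints are studied in [6–8], and lower bounds on convergence time are given in [9]. To our knowledge, no lower bound on accuracy under a recovery deadline was known.

Recovery by checking consistency is classical in self-stabilization [10], and randomness is known to shorten such checks exponentially [11]. For two parties, the sharp form of this saving is the identification theorem of Ahlswede and Dueck [12]; see also [13,14]. Sharp constants for equality testing on networks have been studied for deterministic protocols [15,16]. These are the closest earlier results. Applied across a cut, the two-party bound overestimates our exponent by a factor approaching two, already on a ring.

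We borrow several ideas. Hashing with a transmitted random seed appears in [12], and describing a distribution by samples appears in [13]. The partition in Lemma 2 is a Dilworth truncation, whose role in multiterminal information theory was developed in [17], following [18].

### 1.2 Contribution

The following results hold in the model of Section 2.

1) We construct an anytime-feasible algorithm with deadline $T$ and error $\exp(-2^{\tau T-O(\sqrt T)})$, for any fixed positive failure probability.

2) Our main result is a matching lower bound. For failure probabilities below $1/(32\,N!)$, every algorithm has error at least $\exp(-O(T^2 2^{\tau T}))$. The network may contain relays and shared buses, and memory and computation are unrestricted.

3) The same law holds for equality constraints, whose violation robustness is left open in [1]. For deterministic algorithms the optimal error is singly exponential.

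Section 2 gives the model and Section 3 the algorithm. Section 4 states the trade-off, Section 5 treats equality constraints, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

*Notations:* Logarithms are binary, $\|\cdot\|$ is the 2-norm, and $\preccurlyeq$ is the entrywise order. For a vector $a$ indexed by nodes, $a(X)=\sum_{j\in X}a_j$. A set function $g$ is submodular if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$. Unspecified constants depend only on the network and the matrices $A_i$, and also on $\delta$ when it is fixed.

## 2 Problem Formulation

Consider the DRAP of [1] with $n\ge2$ agents:
$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^n A_ix_i\preccurlyeq\sum_{i=1}^n d_i, \tag{1}$$
where $x_i\in\mathbb R^p$ and $A_i\in\mathbb R^{m\times p}$. Put $A=[A_1\ \cdots\ A_n]$.

**Assumption 1.** The equation $A\mathbf x=\sum_i d_i$ has a solution. The coupling is indecomposable: for every nonempty proper set $S$ of agents, the column spaces of $[A_i]_{i\in S}$ and $[A_i]_{i\notin S}$ share a nonzero vector.

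This holds whenever each $A_i$ has full row rank, as in [1]. We move the origin to a solution, so that the constraint reads $A\mathbf x\preccurlyeq0$.

**Assumption 2.** For given $R>0$ and $\ell\ge\mu>0$, each $f_i$ is convex and $\ell$-smooth, the optimum satisfies $\|\mathbf x^\star\|\le R$, and
$$(x-x_i^\star)^\top(\nabla f_i(x)-\nabla f_i(x_i^\star))\ge\mu\|x-x_i^\star\|^2\quad\text{for all }x.$$

**Network.** The node set $\mathcal V=\{1,\dots,N\}$ consists of the agents $1,\dots,n$ and $N-n\ge0$ relays. A channel $e\in\mathcal E$ is a set of at least two nodes. In each round one member, the speaker, sends one bit to all other members. Parallel channels are allowed, and the network is connected.

Let $\sigma_{e,j}\ge0$ be the fraction of time for which $j$ speaks on $e$, with $\sum_{j\in e}\sigma_{e,j}=1$. Call $X\subseteq\mathcal V$ *separating* if it contains an agent but not agent 1. The multicast capacity [19,20] is
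$$\tau=\max_\sigma\ \min_{X\text{ separating}}\ \sum_{e:\,e\cap X\ne\emptyset}\ \sum_{j\in e\setminus X}\sigma_{e,j}>0. \tag{2}$$
Let $\nu$ be the least number of channels that meet both a separating set and its complement.

**Algorithms.** Only agent $i$ knows $f_i$. The other problem data and the round number $k$ are public. An algorithm chooses the speakers as a function of $k$. Each node computes its bits, its next memory and its decision from its cost, its memory, the bits heard so far and fresh private coins.

The *error* of an algorithm is the supremum, over costs satisfying Assumption 2, of $\limsup_k\mathbb E\|\mathbf x_k-\mathbf x^\star\|$ in an undisturbed run.

**Disturbances.** An algorithm has *deadline* $(T,\delta)$ if, for all such costs, every time $k_0$ and every content of the memories at time $k_0$,
$$\Pr\{A\mathbf x_k\preccurlyeq0\text{ for all }k\ge k_0+T\}\ge1-\delta.$$
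As in [1], no further disturbance occurs during recovery. It matters that internal variables can be corrupted, since an agent with protected memory could simply reissue its last decision.

Our goal is to determine $\varepsilon^\star(T,\delta)$, the infimum of the error over all algorithms with deadline $(T,\delta)$.

*Remark 1.* With real messages there is no trade-off in the setting of [1]. Take zero buffer and $\gamma=1$ in DanyRA. Its decision step then projects the virtual decision $x_i'$ onto
$$\Big\{x_i: A_ix_i=d_i-s_i-\sum\nolimits_j w_{i,j}(y_i-y_j)\Big\},$$
where $s_i\succcurlyeq0$ is the slack. Summing over $i$ gives feasibility after one iteration from any state, by the mechanism of [4]. The primal–dual recursion does not involve $\gamma$, and its residual vanishes by the proof of [1, Theorem 1]. Hence convergence remains exact.

## 3 Algorithm Development

The agents slowly compute a common feasible plan and repeatedly test whether their copies of it agree. If the test fails, they all fall back to the feasible point $0$. Two standard tools are needed.

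*Lemma 1:* i) There is a constant $c$ such that, in any $t$ consecutive rounds, agent 1 can deliver at least $\tau t-c$ bits to all agents.

ii) Let $0<\delta\le1/2$ and $h=\lceil\log(11/\delta)\rceil$. If $\log|\mathcal C|\le\delta2^{r-1}$, there is a map $H:\mathcal C\times\{0,1\}^r\to\{0,1\}^h$ such that $\Pr\{H(\mathbf c,\xi)=H(\mathbf c',\xi)\}\le\delta/2$ for uniform $\xi$ and all $\mathbf c\ne\mathbf c'$.

*Proof:* See Appendix A. ∎

Let $\mathcal X=\{\mathbf x:A\mathbf x\preccurlyeq0,\ \|\mathbf x\|\le R\}$. For $0<\varepsilon\le R$, let $\mathcal C$ be a maximal $\varepsilon$-separated subset of $\mathcal X$ containing $0$. Every point of $\mathcal X$ is within $\varepsilon$ of $\mathcal C$, and comparing volumes gives
$$|\mathcal C|\le(3R/\varepsilon)^{np}. \tag{3}$$

Time is divided into *frames* of $F$ rounds, and frames are grouped into *epochs*. Epoch $s\ge1$ has $sp(2s+2)$ frames. A *flood* delivers one bit from every agent to every agent, which can be done in $N^2$ rounds.

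**Planner.** At the start of epoch $s$, every agent sets its copy of $\mathbf x'\in\mathbb R^{np}$ to $0$. Using one flood per frame, the agents perform $s$ steps of
$$\mathbf x'\leftarrow\Pi_{\mathcal X}\big(\mathbf x'-\mu\ell^{-2}[\nabla f(\mathbf x')]_s\big). \tag{4}$$
Here $\Pi_{\mathcal X}$ is the projection, and $[\cdot]_s$ clips each entry to $[-2^s,2^s]$ and rounds it to a multiple of $2^{-s}$. The point of $\mathcal C$ nearest to the result, with a fixed rule for ties, is the agent's *plan* for epoch $s+1$. The plan for epoch 1 is $0$.

> **Algorithm 1** (one frame at agent $i$; all variables start at zero)
>
> 1. *Planning.* Perform the next flood of the planner.
> 2. *Seeding.* Agent 1 multicasts a block of fresh random bits by Lemma 1 i). Let $\xi_i$ consist of the last $J$ blocks.
> 3. *Testing.* Let $\mathbf c_i$ be the agent's plan for the epoch containing the next frame. If that frame opens an epoch, set $\phi_i=1$. Flood $\phi_i$ and $H(\mathbf c_i,\xi_i)$. Then set $\phi_i=1$ if all flooded flags are 1 and all hashes agree, and set $\phi_i=0$ otherwise.
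> 4. *Decision.* Set $x_i$ to the $i$-th block of $\mathbf c_i$ if $\phi_i=1$, and to $0$ otherwise. Hold it for one frame.

Steps 1 and 3 take $N^2(h+2)$ rounds, and step 2 takes the rest of the frame. Relays only serve the floods and the multicast. The planner has its own registers, and any content of a plan register is read as an element of $\mathcal C$.

## 4 Convergence Analysis

### 4.1 Convergence and Recovery of Algorithm 1

*Theorem 1:* Under Assumptions 1–2, there are constants $C_0,C_1$ with the following property. For $0<\delta\le1/2$ and $T\ge C_0\log(1/\delta)$, the parameters of Algorithm 1 can be chosen so that

i) every iterate of an undisturbed run is feasible;

ii) the algorithm has deadline $(T,\delta)$;

iii) from any memory content and for all coin outcomes, $\limsup_k\|\mathbf x_k-\mathbf x^\star\|\le\varepsilon$, where
$$\log\log(R/\varepsilon)=\tau T-C_1\sqrt{T\log(1/\delta)}. \tag{5}$$

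*Proof:* See Appendix B. ∎

### 4.2 Optimal Trade-off between Accuracy and Recovery Time

A general algorithm need not create a common seed, so it is not evident that the multicast capacity limits it. The link is the following lemma. Fix $T$ consecutive rounds and their speakers. Let $I(X)$ be the number of bits that the set $X$ hears from speakers outside $X$.

*Lemma 2:* There is a constant $\Lambda$ with the following property. Let $g$ be submodular, with $g(\emptyset)=g(\mathcal V)=0$ and $g\le I+K$ for some $K\ge0$. If $\rho>\tau T+\Lambda K$, there is a partition $\mathcal P$ of $\mathcal V$, with agents in at least two blocks, such that
$$\sum_{B\in\mathcal J}g(B)\le g\Big(\bigcup_{B\in\mathcal J}B\Big)+(|\mathcal J|-1)\rho\quad\text{for all }\emptyset\ne\mathcal J\subseteq\mathcal P. \tag{6}$$

*Proof:* See Appendix C. ∎

A *configuration* gives each node a private-coin program for these $T$ rounds, which ends by accepting or rejecting. It *succeeds* if all nodes accept. A *splice* of two configurations along $X$ uses one of them on $X$ and the other outside $X$.

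*Lemma 3:* There is a constant $C$ with the following property. Consider a family of more than $2^{CT^22^{\tau T}}$ configurations, each succeeding with probability at least $3/4$. Then there are two members and a separating set such that both splices along that set succeed with probability at least $1/(32\,N!)$.

*Proof:* See Appendix D. ∎

Applied to steady states of an algorithm, Lemma 3 produces two groups of agents that follow different allocations without noticing. This gives the main result.

*Theorem 2:* Under Assumptions 1–2, there is a constant $C_2$ such that, for all $T\ge1$,

i) if $\delta<1/(32\,N!)$, then $\varepsilon^\star(T,\delta)\ge R\,2^{-C_2T^22^{\tau T}}$;

ii) if $\delta<1/64$, the same bound holds with $\nu$ in place of $\tau$.

*Proof:* See Appendix E. ∎

For fixed $0<\delta<1/(32\,N!)$, Theorems 1 and 2 give
$$\boxed{\ \tau T-O(\sqrt T)\ \le\ \log\log\frac{R}{\varepsilon^\star(T,\delta)}\ \le\ \tau T+2\log T+O(1).\ } \tag{7}$$
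Thus exact convergence is incompatible with any finite deadline. The shortest deadline for error $\varepsilon\to0$ is $(1+o(1))\,\tau^{-1}\log\log(R/\varepsilon)$. Its leading term does not depend on the number of constraints or on the condition number.

The leading term in (7) is unchanged if $\delta\to0$ with $\log(1/\delta)=o(T)$. If every channel has two members, equal time shares give $\tau\ge\nu/2$. Part ii) then determines the exponent within a factor two for every fixed $0<\delta<1/64$.

Without randomness, the exponential form in [1] is the correct one.

*Proposition 1:* Under Assumptions 1–2, the infimum of the error over deterministic algorithms with deadline $(T,0)$ is $R\,2^{-\Theta(T)}$ as $T\to\infty$.

*Proof:* See Appendix F. ∎

## 5 DRAPs with a Global Equality Constraint

*Theorem 3:* Theorems 1 and 2 and Proposition 1 remain true when the constraint, and the requirement in the definition of a deadline, are replaced by $A\mathbf x=0$.

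*Proof:* The upper bounds use only that $\mathcal X$ is a compact convex set of feasible points of norm at most $R$ containing $0$ and $\mathbf x^\star$. So we may take $\mathcal X=\{\mathbf x:A\mathbf x=0,\ \|\mathbf x\|\le R\}$. In Appendix E, the points $\theta\mathbf v$ lie in $\ker A$ and remain optimal, and the spliced costs satisfy Assumption 2 for the same reason as there. A violation of the inequality also violates the equality. ∎

## 6 Examples

The table lists three networks without relays, with $n\ge3$.

| Network | Cut bound $\nu$ | Exponent $\tau$ |
|---|---|---|
| One shared bus | $1$ | $1$ |
| Ring | $2$ | $n/(n-1)$ |
| Complete graph | $n-1$ | $n/2$ |

For the two graphs, summing the constraints of (2) over $X=\{2\},\dots,\{n\}$ gives $(n-1)\tau\le|\mathcal E|$. Equality is attained by sharing time among spanning trees directed away from agent 1. On the ring we use the $n$ paths with weight $1/(n-1)$, and on the complete graph the $n$ stars with weight $1/2$.

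Lemmas 1 and 3 also apply outside optimization. With private coins and a fixed error probability in $(0,1/(32\,N!))$, testing whether the agents hold equal $b$-bit strings takes $(1+o(1))(\log b)/\tau$ rounds. On a ring, such protocols therefore miss the cut bound, although deterministic protocols asymptotically attain theirs [15].

## 7 Conclusion

On finite-rate networks with corruptible memory and small failure probability, the optimal error is doubly exponential in the recovery deadline, and its exponent is the multicast capacity. Algorithm 1 shows only that this law is attainable: it exchanges gradients, and we have not optimized its computation or convergence speed. The exact exponent for failure probabilities of $1/(32\,N!)$ or more remains open, as does the second-order term in (7).

## A Proof of Lemma 1

i) We use the multicast theorem [19,21]. If an acyclic network with integer capacities has a flow of value $b$ from a source to each of at most $n$ receivers, then a linear code over any field with at least $n$ elements delivers $b$ symbols to all of them.

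The linear program (2) has a rational optimum $\sigma$. Let $q$ be a common denominator, so that $q\tau$ is an integer, and take a field of size $2^w\ge n$. A *step* of $qw$ rounds gives node $j$ exactly $q\sigma_{e,j}$ symbol slots on channel $e$.

Represent each slot by a vertex with a unit arc from its speaker and uncapacitated arcs to its listeners. By (2) and the max-flow min-cut theorem, there are $q\tau$ slot-disjoint paths from agent 1 to each other agent, each with fewer than $N$ hops. Pipelining along them for $S$ steps gives a flow of at least $q\tau(S-N)$ in the acyclic time-expanded network. With $S=\lfloor t/(qw)\rfloor$, the theorem delivers at least $\tau t-wq\tau(N+1)$ bits.

ii) Put $D=2^r$ and $a=\lceil\delta D/2\rceil$. Greedily choose words of length $D$ over $2^h$ letters so that any two agree in fewer than $a$ positions. Each chosen word excludes a fraction at most
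$$\binom Da2^{-ha}\le\Big(\frac{2\mathrm e}{\delta2^h}\Big)^a\le2^{-a}$$
of all words. Hence at least $2^a\ge|\mathcal C|$ words are chosen. Assign distinct words to the elements of $\mathcal C$, and let $H(\mathbf c,\xi)$ be the letter in position $\xi$. ∎

## B Proof of Theorem 1

*Parameters.* Take $h$ as in Lemma 1, $F=\lceil\sqrt{Th}\rceil$ and $J=\lfloor T/F\rfloor-1$. Each random block has at least $\tau F-O(h)$ bits. For large $C_0$, this number and $T/F-2$ are positive, so the seed length satisfies
$$r\ge(T/F-2)(\tau F-O(h))\ge\tau T-O(\sqrt{Th}).$$
Since $h\le6\log(1/\delta)$, we get $\log(\delta2^{r-1})\ge\tau T-O(\sqrt{T\log(1/\delta)})$. Choose $C_1$ large, and then $C_0$ large enough that (5) is nonnegative. Then (3) gives $\log|\mathcal C|\le3np\log(R/\varepsilon)\le\delta2^{r-1}$, so Lemma 1 ii) applies.

*Part i).* In an undisturbed run all agents hold the same plans and seeds. Every test passes, and $\mathbf x_k\in\mathcal C$ for all $k$.

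*Part ii).* Fix the memories at time $k_0$. The next $T$ rounds contain at least $J$ complete frames. Call a test *clean* if it occurs in the $J$-th complete frame or later. Every decision from time $k_0+T$ on is set by a clean test.

At a clean test all agents have the same uniform seed and obtain the same flag. The resulting decision is therefore feasible unless their plans differ and the flag is 1.

The planner reads no coins and no test results, so all plans are determined by the costs and the memories at time $k_0$. If round $k_0+1$ lies in epoch $s$, only the plans for epochs $s$ and $s+1$ can differ between agents. For each such epoch with differing plans, the first clean test concerning it passes with probability at most $\delta/2$. If it fails, the flags stay 0 in all later tests concerning that epoch. A union bound proves ii).

*Part iii).* Put $\alpha=\mu/\ell^2$. Optimality gives $\mathbf x^\star=\Pi_{\mathcal X}(\mathbf x^\star-\alpha\nabla f(\mathbf x^\star))$. Assumption 2 gives
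$$\|\mathbf x-\mathbf x^\star-\alpha(\nabla f(\mathbf x)-\nabla f(\mathbf x^\star))\|^2\le(1-\mu^2/\ell^2)\|\mathbf x-\mathbf x^\star\|^2.$$
The gradient is bounded on $\mathcal X$, so clipping is inactive for large $s$. Since projection is nonexpansive, the output of (4) in epoch $s$ is within
$$(1-\mu^2/\ell^2)^{s/2}R+s\alpha\sqrt{np}\,2^{-s}$$
of $\mathbf x^\star$, which tends to zero. Rounding to $\mathcal C$ adds at most $\varepsilon$. In all sufficiently late epochs the plans and seeds agree and the flags are reset, so the plan is applied. ∎

## C Proof of Lemma 2

*Step 1: a dual form of $\tau$.* Let $c(X)$ count the channels meeting $X$. Let $\chi(X)$ be 1 if $X$ is separating and 0 otherwise. With $\sigma_j=\sum_e\sigma_{e,j}$, the sum in (2) equals $c(X)-\sigma(X)$.

By the fractional form of Hall's theorem, a vector $(\sigma_j)$ arises from time shares exactly when $\sigma(\mathcal V)=c(\mathcal V)$ and $\sigma(X)\le c(X)$ for all $X$. These conditions already imply $\sigma_j\ge0$. Hence
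$$\tau=\max\{t:\ \sigma(\mathcal V)=c(\mathcal V),\ \ \sigma(X)+t\chi(X)\le c(X)\text{ for all }X\}.$$
Linear programming duality gives weights $\lambda_X\ge0$ and a number $\kappa$ with
$$\sum_{X\ni j}\lambda_X=\kappa\ \text{ for all }j,\qquad\sum_X\lambda_X\chi(X)=1,\qquad\sum_X\lambda_Xc(X)-\kappa c(\mathcal V)=\tau.$$
Put $\Lambda=\sum_X\lambda_X$. The number $I(X)$ equals $Tc(X)$ minus the number of bits spoken by nodes of $X$, and $Tc(\mathcal V)$ bits are spoken in total. Therefore, for every choice of speakers,
$$\sum_X\lambda_XI(X)=\tau T. \tag{8}$$

*Step 2: the partition.* Let $a\in\mathbb R^N$ maximize $a(\mathcal V)$ subject to $a(X)\le g(X)-\rho$ for all nonempty $X$. Call $X$ tight if equality holds. By maximality, every node lies in a tight set. If tight sets $X$ and $Y$ intersect, then
$$a(X\cup Y)=a(X)+a(Y)-a(X\cap Y)\ge g(X)+g(Y)-g(X\cap Y)-\rho\ge g(X\cup Y)-\rho,$$
so their union is tight. The maximal tight sets thus form a partition $\mathcal P$. Applying the constraint on $a$ to a union of blocks gives (6).

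*Step 3: the agents are split.* Suppose that one block $B$ contains all agents. Obtain $a'$ from $a$ by adding $\rho$ to $a_1$. Then $a'(X)\le g(X)$ for all $X$, with equality for $B$.

Let $b$ maximize $b(\mathcal V)$ subject to $b\succcurlyeq a'$ and $b(X)\le g(X)$ for all $X$. The argument of Step 2 now applies to disjoint tight sets too, because $g(\emptyset)=0$. Hence $b(\mathcal V)=g(\mathcal V)=0$. Also $b=a'$ on $B$, since $a'(B)=g(B)$.

A separating set $X$ meets $B$ and omits node 1, so
$$\begin{aligned}b(X)&=b(X\cap B)+b(X\cup B)-b(B)\\&\le g(X\cap B)-\rho+g(X\cup B)-g(B)\le g(X)-\rho.\end{aligned}$$
Thus $b(X)\le g(X)-\rho\chi(X)$ for all $X$. By (8),
$$0=\kappa\, b(\mathcal V)=\sum_X\lambda_Xb(X)\le\tau T+\Lambda K-\rho<0,$$
a contradiction. ∎

## D Proof of Lemma 3

We give each configuration a short signature and show that configurations with equal signatures can be spliced.

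*Step 1: product form.* Fix a configuration and put $L=T|\mathcal E|$. For a transcript $y\in\{0,1\}^L$, the *view* $y_X$ is its restriction to the channels meeting $X$.

Let $u_j(y)$ be the probability that node $j$, when fed its incoming bits from $y$, speaks its own bits of $y$ and accepts. Put $u_X=\prod_{j\in X}u_j$, which depends only on $y_X$. The coins are independent, so $W(y)=u_{\mathcal V}(y)$ is the probability of transcript $y$ together with success. Its total mass $Z$ lies in $[3/4,1]$. Define
$$Q_X(y)=\sum_{y':\,y'_X=y_X}u_{\mathcal V\setminus X}(y'),\qquad W_X=u_XQ_X.$$
Both depend only on $y_X$, and $W_X$ is the marginal of $W$ on the views of $X$.

The number $Q_X(y)$ is the probability of an event in a run of $\mathcal V\setminus X$ with prescribed incoming bits. Hence $Q_X\le1$, and $Q_{\mathcal V}=1$. Running $X$ on each possible string of incoming bits similarly gives
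$$\sum_{y_X}u_X(y_X)\le2^{I(X)}. \tag{9}$$

*Step 2: typical transcripts.* Put $t=2N+3$. Call $y$ *typical* if $W(y)>0$ and, at $y$, for all $X,Y\subseteq\mathcal V$,
$$Q_X\ge2^{-I(X)-t},\qquad Q_XQ_Y\le2^tQ_{X\cup Y}Q_{X\cap Y}. \tag{10}$$
By (9), each inequality of the first kind fails on $W$-mass at most $2^{-t}$.

For the second kind we may replace $Q$ by $W$, because $u_Xu_Y=u_{X\cup Y}u_{X\cap Y}$. A view of $X\cup Y$ is determined by a view of $X$ and a view of $Y$ that extend the same view $v$ of $X\cap Y$. Summing over terms of positive mass,
$$\sum_yW(y)\frac{W_XW_Y}{W_{X\cup Y}W_{X\cap Y}}=\sum_{y_{X\cup Y}}\frac{W_XW_Y}{W_{X\cap Y}}\le\sum_v\frac{W_{X\cap Y}(v)^2}{W_{X\cap Y}(v)}=Z\le1.$$
By Markov's inequality, each inequality of the second kind also fails on mass at most $2^{-t}$. There are at most $2\cdot4^N$ inequalities, so typical transcripts have mass at least $Z-1/4\ge1/2$.

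*Step 3: choosing a partition.* For a typical $y$, put $g(\emptyset)=0$ and
$$g(X)=-\log Q_X(y)+t|X|(N-|X|)\quad\text{for }X\ne\emptyset.$$
For incomparable $X,Y$, the second term contributes $2t|X\setminus Y||Y\setminus X|\ge t$ to $g(X)+g(Y)-g(X\cup Y)-g(X\cap Y)$. By (10) and $Q_\emptyset\le1$, the first term contributes at least $-t$. Hence $g$ is submodular.

With $K=tN^2$ we have $g(\mathcal V)=0$ and $g\le I+K$. On nonempty sets, $0\le g(X)+\log Q_X\le K$.

Apply Lemma 2 with $\rho=\tau T+\Lambda K+1$. Let $B_0$ be the block containing agent 1, and put $\mathcal P'=\mathcal P\setminus\{B_0\}$. For $\mathcal J\subseteq\mathcal P'$, let $U$ be the union of $B_0$ and the blocks in $\mathcal J$. Then (6) gives
$$Q_U(y)\le2^{K+\rho|\mathcal J|}\,Q_{B_0}(y)\prod_{B\in\mathcal J}Q_B(y). \tag{11}$$

Put $\beta=1/(4\,N!)$. There are at most $N!$ partitions, so a single $\mathcal P$ serves a set $\mathcal G$ of typical transcripts with $W(\mathcal G)\ge2\beta$. Fix $\mathcal P$ and $\mathcal G$. For a view $z$ of $B_0$, write
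$$Q(z)=Q_{B_0}(z)=\sum_{y:\,y_{B_0}=z}\ \prod_{B\in\mathcal P'}u_B(y), \tag{12}$$
and let $G(z)$ be the same sum restricted to $y\in\mathcal G$.

Call $z$ *heavy* if $G(z)>\beta Q(z)$. Since $\sum_zu_{B_0}(z)Q(z)\le1$ and $\sum_zu_{B_0}(z)G(z)\ge2\beta$,
$$\sum_{z\text{ heavy}}u_{B_0}(z)G(z)\ge\beta. \tag{13}$$

*Step 4: sampling the blocks independently.* For $B\in\mathcal P'$ and a view $v$ of $B$, let $w_B(v)$ be the least power of two that is at least $2/\max\{Q_B(v),2^{-L}\}$. Then
$$2\le w_B\le2^{L+1},\qquad w_BQ_B\le4,\qquad\sum_v\frac{u_B(v)}{w_B(v)}\le\frac12\sum_vu_B(v)\big(Q_B(v)+2^{-L}\big)\le1.$$
A *sample* for $B$ equals $(v,w_B(v))$ with probability $u_B(v)/w_B(v)$, and is blank with the remaining probability. Draw
$$M=\big\lceil2^{N+K+\rho+6}/\beta\big\rceil=O(2^{\tau T})$$
samples for each block, all independently. Let $\hat u_B(v)$ be $w_B(v)$ times the fraction of the samples for $B$ that have view $v$. Then $\mathbb E\hat u_B=u_B$ and
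$$\mathbb E[\hat u_B(v)\hat u_B(v')]\le u_B(v)u_B(v')+\mathbf 1\{v=v'\}\frac{u_B(v)w_B(v)}M. \tag{14}$$

Define $\hat Q(z)\ge\hat G(z)$ by replacing each $u_B$ with $\hat u_B$ in (12) and in its restriction to $\mathcal G$. Their means are $Q(z)$ and $G(z)$.

Expand $\mathbb E\hat G(z)^2$ as a sum over pairs $y,y'$ and apply (14) to each block. Group the terms by the set $\mathcal J$ of blocks that take the second summand. The terms with $\mathcal J=\emptyset$ sum to $G(z)^2$. Otherwise $y'_U=y_U$, and the sum over $y'$ contributes at most $Q_U(y)$. Hence, by (11),
$$\begin{aligned}\operatorname{Var}\hat G(z)&\le\sum_{\mathcal J\ne\emptyset}\ \sum_{y\in\mathcal G:\,y_{B_0}=z}u_{\mathcal V\setminus B_0}(y)\,Q_U(y)\prod_{B\in\mathcal J}\frac4{MQ_B(y)}\\&\le2^KG(z)Q(z)\sum_{\mathcal J\ne\emptyset}\Big(\frac{2^{\rho+2}}M\Big)^{|\mathcal J|}\le\frac\beta{16}G(z)Q(z).\end{aligned}$$
For heavy $z$, Chebyshev's inequality gives $\Pr\{\hat Q(z)<G(z)/2\}\le1/4$. For every $z$, Markov's inequality gives $\Pr\{\hat Q(z)>4Q(z)\}\le1/4$.

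*Step 5: the signature.* Repeat the sampling $8L+9$ times, and let $\psi(z)$ be the median of the resulting values of $\hat Q(z)$. By Hoeffding's inequality, the median violates either given bound with probability less than $\mathrm e^{-(L+1)}$. There are at most $2^{L+1}$ bounds to check, so some outcome satisfies all of them. For that outcome, (13) gives
$$\psi(z)\le4Q(z)\ \text{ for all }z,\qquad\sum_zu_{B_0}(z)\psi(z)\ge\beta/2. \tag{15}$$

The *signature* consists of $\mathcal P$ and these samples. It determines $B_0$ and $\psi$. Each sample takes at most $2L+1$ bits, so there are at most
$$N!\,2^{(2L+1)(8L+9)NM}\le2^{CT^22^{\tau T}}$$
signatures.

*Step 6: splicing.* In a larger family, two configurations $\theta,\theta'$ share a signature. The set $\mathcal V\setminus B_0$ is separating. By (15), the splice that uses $\theta$ on $B_0$ succeeds with probability
$$\sum_zu^\theta_{B_0}(z)Q^{\theta'}(z)\ge\frac14\sum_zu^\theta_{B_0}(z)\psi(z)\ge\frac\beta8=\frac1{32\,N!}.$$
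The other splice is symmetric. ∎

## E Proof of Theorem 2

Let $S$ range over the nonempty proper sets of agents. By Assumption 1, each condition $\sum_{i\in S}A_iv_i=0$ defines a proper subspace of $\ker A$. A unit vector $\mathbf v\in\ker A$ outside these finitely many subspaces satisfies
$$\eta:=\min_S\Big\|\sum_{i\in S}A_iv_i\Big\|_\infty>0.$$
For $\theta\in[0,R]$, take $f_i^\theta(x)=\frac\mu2\|x-\theta v_i\|^2$. The optimum is $\theta\mathbf v$.

If different agents use different values of $\theta$, Assumption 2 still holds. Indeed, the optimum is then the projection of a point of norm at most $R$ onto a closed convex set containing $0$.

Consider an algorithm with deadline $(T,\delta)$ and error less than $\varepsilon$. Put $\Delta=5\sqrt n\|A\|\varepsilon/\eta$, and let $\Theta$ be the set of multiples of $\Delta$ in $[0,R]$. Since $\Theta$ is finite, there is a time $k_0$ with $\mathbb E\|\mathbf x_{k_0+T}-\theta\mathbf v\|\le\varepsilon$ for every $\theta\in\Theta$.

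By Markov's inequality and averaging, each $\theta$ has a memory content at time $k_0$ from which
$$\Pr\{\|\mathbf x_{k_0+T}-\theta\mathbf v\|\le4\varepsilon\}\ge3/4.$$
Configuration $\theta$ runs the algorithm for $T$ rounds from this content. Agent $i$ accepts if $\|x_{i,k_0+T}-\theta v_i\|\le4\varepsilon$, and relays always accept.

Splice $\theta\ne\theta'$, using $\theta'$ on a separating set whose agents form $S$. This is a run of the algorithm from some memory content, with costs satisfying Assumption 2. When it succeeds,
$$A\mathbf x_{k_0+T}=(\theta'-\theta)\sum_{i\in S}A_iv_i+A\mathbf e,\qquad\|\mathbf e\|\le4\sqrt n\,\varepsilon.$$
For one of the two orders of $\theta$ and $\theta'$, some entry is at least $\Delta\eta-4\sqrt n\|A\|\varepsilon>0$. That splice misses the deadline whenever it succeeds, so it succeeds with probability at most $\delta$.

If $\delta<1/(32\,N!)$, Lemma 3 therefore forces $R/\Delta\le|\Theta|\le2^{CT^22^{\tau T}}$. This proves i).

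For ii), take a separating set attaining $\nu$, and merge it and its complement into one node each. A merged node simulates its members and accepts if all of them do. The resulting network has two nodes and multicast capacity $\nu$. Lemma 3 for this network gives success probability at least $1/64$, and the same argument applies. ∎

## F Proof of Proposition 1

For the lower bound, use the configurations of Appendix E, which now succeed with certainty. If two of them have the same transcript, every splice has that transcript and succeeds, which Appendix E excludes. Hence $R/\Delta\le2^{T|\mathcal E|}$.

For the upper bound, omit step 2 of Algorithm 1 and let $H(\mathbf c)$ be the $h$-bit index of $\mathbf c$ in $\mathcal C$. Take $h=\lfloor T/(2N^2)\rfloor-2$ and $F=N^2(h+2)\le T/2$. Every window of $T$ rounds contains a complete frame, and distinct plans never have equal hashes. By (3), we may take $\varepsilon=3R\,2^{-h/(np)}$ for large $T$. The arguments of Appendix B then give deadline $(T,0)$ and error at most $\varepsilon$. ∎
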